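# Exact Identification of Generic Finite-Alphabet Feedback Networks under Unknown Causally Invertible Corruption

Claude

*Autonomous unpublished manuscript*

**Abstract.** Directed information computed from noisy, delayed or lossy measurements reports links that do not exist. We give conditions under which the data nevertheless determine the true network, even if every stream is corrupt. We consider stationary nonlinear networks with a finite alphabet, finite memory and positive transition probabilities, whose graph is strongly connected and contains a directed path on five nodes. The streams pass through independent, unknown, time-invariant causal channels, which may be nonlinear, random and of infinite memory. The channels are assumed to be causally invertible: the output history admits bounded unbiased estimates of finite patterns in the input history. Among generic such networks, the law of the measurements determines the graph and all transition probabilities, up to renaming symbols. The exceptional networks form a null set that does not depend on the channels. If the graph contains four disjoint directed paths on three nodes, unknown clock offsets can also be identified. For specified families of finite-memory channels, we give a strongly consistent estimator.

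## I. Introduction

The interactions in a power grid, a neural population or a sensor network must often be inferred from passive recordings. These recordings rarely equal the signals through which the agents interact. Packets are lost, time-stamps are wrong, and sensors filter their inputs and add noise. Usually neither the faulty sensors nor the mechanisms of their faults are known.

Conditioning on a corrupt stream does not block the dependence carried by the ideal stream, so conditional independence tests return spurious links. This article asks whether corruption destroys the information about the causal structure, or only defeats these tests.

### A. Related Work

For ideal data, directed information recovers the graph of a strictly causal nonlinear network [2]. Subramanian, Lamperski and Salapaka [1] introduced a general corruption model for such networks and characterized the inferred links by a *perturbed graph*. When all nodes of a connected network are corrupt, that graph is complete. They left the removal of spurious links as an open problem. Their linear theory appears in [3].

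The closest result on removal that we know of is [4]. It recovers bidirectional linear systems on trees, provided the corrupt nodes are at least three hops from each other and from the leaves.

Hidden Markov models are identifiable under rank conditions [5], [6], and under unknown i.i.d. additive noise with suitable hypotheses [7]. These results require the observations to be independent given the hidden chain. Hu and Shum [8] allow dependence on past observations, but require the hidden and observed variables to be jointly Markov. The corruptions considered here need satisfy neither requirement.

Several of our ingredients have precedents. Unbiased estimation through an inverse channel is used in denoising [9]. Completeness of an instrument is standard in econometrics [10] and in proximal causal inference [11]. Future samples serve as proxies for hidden variables in [12]. In [13], two descriptions of a tensor network are compared by realizing one operation at two sites, which yields an algebra homomorphism. Our main argument adapts that idea to infinite random histories.

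### B. Our Contribution

We solve the removal problem of [1], at the level of identifiability, for generic finite-alphabet networks on strongly connected graphs with a five-node path, under causally invertible corruption (Theorems 1 and 2). The dynamics are recovered along with the graph. No stream needs to be clean, the degrees are unrestricted, and no parametric model of the corruption is used. Uniqueness holds among all networks that satisfy explicit, generically valid rank conditions.

The admissible corruptions include packet drops at any rate below one, random delays in which most samples arrive on time, and stably invertible filters with colored noise. With four disjoint three-node paths, constant clock offsets are also allowed (Theorem 3). For specified families of finite-memory channels, one trajectory almost surely yields the exact graph once it is long enough (Theorem 4).

The proof rests on the following observation. The present state of node $i$ can be estimated without bias from the past of stream $i$, and also from the future of another stream $k$. The remaining streams can check whether two such estimates agree. Only estimates of the true state pass this check.

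### C. Paper Organization

Section II describes the networks and Section III the corruptions. Section IV contains the identification results. Section V treats estimation, and Section VI concludes.

## II. Preliminaries

### A. Notations

Time ranges over $\mathbb Z$, and $y^{(t)}=(y[s])_{s\le t}$. The node set is $V=\{1,\dots,N\}$, and $y_S=(y_i)_{i\in S}$ for $S\subset V$. A *cylinder function* is a real function of finitely many samples. All functions are measurable, and identities between random variables hold almost surely.

### B. Graph Theory Background

In a directed graph $G$ on $V$, the parents of $i$ form the set $\mathcal P(i)\subset V\setminus\{i\}$. A *path on $r$ nodes* is a chain $v_1\to\dots\to v_r$ of distinct nodes. The graph is *strongly connected* if there is a path from each node to every other node.

### C. Generative Model

Fix an alphabet $\mathbb Z_q$ with $q\ge2$ and an order $m\ge1$. The state of node $i$ is
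$$x_i[t]=(y_i[t-m+1],\dots,y_i[t]),$$
and $x[t]=(x_i[t])_{i\in V}$. A *network* is a stationary process satisfying
$$P\big(y[t+1]=a\mid y^{(t)}\big)=\prod_{i\in V}p_i\big(a_i\mid x_i[t],x_{\mathcal P(i)}[t]\big),\tag{1}$$
where the $p_i$ are arbitrary strictly positive probability tables. This is the stationary, finite-alphabet, finite-memory form of the model in [1]. The *generative graph* contains $j\to i$ when $p_i$ actually depends on $x_j$.

The state $x[t]$ is a Markov chain. Its $m$-step transition matrix $Q$ and its stationary law $\pi$ are strictly positive. Every finite configuration of $y$ has positive probability.

Let $\Theta(G,q,m)$ be the set of tables in (1). A property is *generic* if it holds outside the zero set of a polynomial that does not vanish identically on $\Theta(G,q,m)$. Such a zero set has Lebesgue measure zero.

### D. Regular Networks

The following conditions concern only the ideal network.

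**Definition 1 (Observability).** A network is *observable* if, for every node $k$ and every function $\alpha$ of the state, some cylinder function $\gamma$ of $(y_k[s])_{s>t-m}$ satisfies
$$\mathbb E[\gamma\mid y^{(t)}]=\alpha(x[t]).$$

**Definition 2 (Spanned Set).** Let $S\subset V$, $R=V\setminus S$ and $n\ge2$. For states $X^0,\dots,X^n$, consider
$$\prod_{s=1}^nQ(X^{s-1},X^s).\tag{2}$$
Fix $X_R^0$ and $X_R^n$. Arrange the numbers (2) in a matrix with rows indexed by $(X_S^0,\dots,X_S^n)$ and columns indexed by $(X_R^1,\dots,X_R^{n-1})$. The set $S$ is *spanned* if, for some $n$, this matrix has linearly independent rows for every choice of $X_R^0,X_R^n$.

**Definition 3 (Regularity).** A network is *regular* if it is observable, every single node is spanned, and at least one pair of nodes is spanned.

Clock offsets require a little more. For $i\ne j$, let $\omega$ denote all coordinates of $x[t]$ except $y_{V\setminus\{i\}}[t-m+1]$. Let $M_{ij}^\omega$ be the square matrix with rows indexed by these excluded coordinates, columns indexed by $z\in\mathbb Z_q^{V\setminus\{j\}}$, and entries $\prod_{r\ne j}p_r(z_r\mid x[t])$.

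**Definition 4 (Strong Regularity).** A regular network is *strongly regular* if every node belongs to a spanned pair and all the matrices $M_{ij}^\omega$ are invertible.

## III. Uncertainty Description

### A. General Perturbation Models

The measured stream $u_i$ takes values in an arbitrary standard Borel space.

**Assumption 1.** Given $y$, the streams $u_1,\dots,u_N$ are independent. The conditional law of $u_i$ depends only on $y_i$ and commutes with time shifts. The conditional law of $u_i^{(t)}$ depends only on $y_i^{(t)}$.

This assumption is in force throughout. It describes the stationary operation of the corruption model
$$u_i[t]=g_i\big(y_i^{(t)},u_i^{(t-1)},\zeta_i[t]\big)$$
of [1], with independent noises $\zeta_i$. We call the conditional law of $u_i$ a *channel*. For a bounded function $\Phi$ of $u_i$, write $K_i\Phi=\mathbb E[\Phi\mid y_i]$.

**Definition 5 (Causal Invertibility).** A channel is *causally invertible* if, for every cylinder function $f$ of $y_i^{(t)}$, there is a bounded function $\Phi$ of $u_i^{(t)}$ such that $K_i\Phi=f$ for every input. We call $\Phi$ an *estimate* of $f$.

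Only the existence of these estimates is assumed. They are unknown to the observer, and the input samples themselves need not be recoverable. A clean node has the identity channel, so the set of corrupt nodes need not be specified.

### B. Causally Invertible Perturbations

We omit the node index in the following models.

*Packet Drops.* Independently at each time, with probability $\beta>0$, the output $u[t]$ is drawn from a finite distribution $W(\cdot\mid y[t])$. Otherwise $u[t]=u[t-1]$. The distributions $W(\cdot\mid a)$ are linearly independent. Taking $W$ to be the identity gives pure packet drops.

*Temporal Uncertainty.* The output is $u[t]=y[t-d[t]]$. The delays are i.i.d. and independent of $y$, with probabilities $\rho_0,\rho_1,\dots$ and $\rho_0>1/2$. This output may then pass through the preceding model.

*Noisy Filtering.* The symbols are represented by distinct real numbers, and $u=L*y+\zeta$. The filter $L$ and its inverse are causal, with summable impulse responses. The noise $\zeta$ is any stationary integrable process independent of $y$.

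*Arbitrary Rare Faults.* The outputs lie in $\mathbb Z_q$ and are independent given $y$. The law of $u[t]$ is any function of $y[t-D],\dots,y[t]$, with $D\ge1$, such that
$$P(u[t]\ne y[t]\mid y)\le\varepsilon<\frac1{4D}.$$

**Proposition 1.** *All four models are causally invertible.*

The proof is in Appendix A.

## IV. Structure Identification

### A. Two Properties of Ideal Data-Streams

Fix $t$. For $n\ge1$, put $X^s=x[t-(n-s)m]$ for $0\le s\le n$. These are consecutive disjoint blocks ending with $X^n=x[t]$. For a bounded function $F$ of $y^{(t)}$, set
$$F_n=\mathbb E[F\mid X^0,\dots,X^n].$$
By martingale convergence, $F_n\to F$. By the Markov property, the conditional law of the samples preceding these blocks depends only on $X^0$.

**Lemma 1.** *Let $S$ be spanned and $R=V\setminus S$. If $F$ is a bounded function of $(y_S^{(t)},x[t])$ and $\mathbb E[F\mid y_R^{(t)}]=0$, then $F=0$.*

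*Proof.* If Definition 2 holds for $n$ and $n'$, then it holds for $n+n'$. Indeed, restrict the columns by fixing the middle block $X_R^n$. Each row becomes the tensor product of a row from each of the two shorter matrices, and different rows give different pairs. Hence the definition holds for arbitrarily large $n$.

For such an $n$, the function $F_n$ depends only on $X_R^0$, $X_R^n$ and $X_S^0,\dots,X_S^n$. The hypothesis gives
$$\sum_{X_S^0,\dots,X_S^n}\pi(X^0)\,F_n\prod_{s=1}^nQ(X^{s-1},X^s)=0$$
for all $X_R^0,\dots,X_R^n$. For fixed $X_R^0,X_R^n$, the vector $\pi(X^0)F_n$ is thus a left null vector of the matrix in Definition 2. Therefore $F_n=0$, and $F=0$ in the limit. ∎

**Lemma 2.** *Let $i\ne k$. If a bounded random variable $F$ is both a function of $y_i^{(t)}$ and a function of $(y_k^{(t)},x[t])$, then it is a function of $x_i[t]$.*

*Proof.* The first description makes $F_n$ a function of $X^0$ and $X_i^1,\dots,X_i^n$. The second makes it a function of $X^0$, $X^n$ and $X_k^1,\dots,X_k^{n-1}$. All configurations have positive probability, so $F_n$ depends only on the common coordinates, namely $X^0$ and $x_i[t]$. For $\ell<n$, it follows that
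$$F_\ell=\sum_\xi P\big(x[t-nm]=\xi\mid x[t-\ell m]\big)\,F_n(\xi,x_i[t]).$$
As $n\to\infty$, the conditional probabilities tend to $\pi(\xi)$, and the $F_n$ remain uniformly bounded. Thus $F_\ell$ is a limit of functions of $x_i[t]$, and is itself such a function. Let $\ell\to\infty$. ∎

### B. Main Result: Recovering the Network from Corrupt Data-Streams

Although corruption destroys conditional independence, it preserves the following weaker relation.

**Lemma 3.** *Suppose the channels are causally invertible. Let $R\subset V$, let $t_r\in\mathbb Z$ for $r\in R$, and let $F$ be a bounded function of $(y,u_{V\setminus R})$. Then*
$$\mathbb E\big[F\mid u_r^{(t_r)},\,r\in R\big]=0\iff\mathbb E\big[F\mid y_r^{(t_r)},\,r\in R\big]=0.$$

*Proof.* Let $H_r$ be a bounded function of $u_r^{(t_r)}$. Conditional independence gives
$$\mathbb E\Big[F\prod_{r\in R}H_r\Big]=\mathbb E\Big[F\prod_{r\in R}K_rH_r\Big].$$
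By causality, $K_rH_r$ is a function of $y_r^{(t_r)}$. By invertibility, it can be any cylinder function of $y_r^{(t_r)}$. The two implications follow from the monotone class theorem. ∎

An *explanation* of the data is a network, together with causally invertible channels, that produces the law of $u$. We compare two explanations and mark the objects of the second with primes. Expectations of functions of $u$ agree in the two.

**Lemma 4 (Repairing One Stream).** *Suppose the second network is observable and $(q')^{m'}\ge q^m$. Let $i\ne k$, and assume one of the following.*

*(a) The set $S=\{i,k\}$ is spanned in the first network.*

*(b) The set $S=\{i\}$ is spanned in the first network, $(q',m')=(q,m)$, and channel $k$ is the identity in both explanations.*

*Then $(q',m')=(q,m)$. After a permutation of the symbols of $y_i'$, the processes $(y_i,u_{V\setminus\{i\}})$ and $(y_i',u_{V\setminus\{i\}})$ have the same law.*

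*Proof.* Put $R=V\setminus S$.

*An identity satisfied by the data.* Fix $t$ and a function $\alpha$ of $x_i'[t]$. By observability, choose a cylinder function $\gamma$ of $y_k'$ with
$$\mathbb E'[\gamma\mid y'^{(t)}]=\alpha(x_i'[t]).$$
Choose a bounded function $\Psi$ of $u_k$ with $K_k'\Psi=\gamma$. In case (b), take $\Psi=\gamma(u_k)$.

Let $\Phi_1,\Phi_2$ be any bounded functions of $u_i^{(t)}$ such that
$$K_i'\Phi_2=\alpha(x_i'[t])\,K_i'\Phi_1,\tag{3}$$
and set $F=\Phi_2-\Phi_1\Psi$. Then
$$\mathbb E'[F\mid y']=\big(\alpha(x_i'[t])-\gamma\big)K_i'\Phi_1.$$
Since $K_i'\Phi_1$ depends only on $y'^{(t)}$, we get $\mathbb E'[F\mid y'^{(t)}]=0$. Lemma 3 applies in both cases, because in case (b) $\Psi$ is a function of the ideal stream. It gives
$$\mathbb E\big[\Phi_2-\Phi_1\Psi\mid u_R^{(t)}\big]=0.\tag{4}$$

*The same identity in the first explanation.* Put $\Gamma=\mathbb E[K_k\Psi\mid y^{(t)}]$. By the Markov property, $\Gamma$ is a function of $(y_k^{(t)},x[t])$. In case (b), it is a function of $x[t]$ alone. In either case,
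$$\mathbb E[F\mid y^{(t)}]=K_i\Phi_2-\Gamma K_i\Phi_1$$
is a bounded function of $(y_S^{(t)},x[t])$. By (4) and Lemma 3, its conditional expectation given $y_R^{(t)}$ vanishes. Lemma 1 now yields
$$K_i\Phi_2=\Gamma K_i\Phi_1.\tag{5}$$
Here $\Gamma$ was chosen before $\Phi_1$ and $\Phi_2$.

*A homomorphism.* Take $\Phi_1=1$, and let $\Phi_2=\Phi_\alpha$ be any estimate of $\alpha(x_i'[t])$ in the second explanation. Then $K_i\Phi_\alpha=\Gamma$. The left side is a function of $y_i^{(t)}$, so Lemma 2 gives
$$K_i\Phi_\alpha=\Gamma=(\Lambda\alpha)(x_i[t])$$
for some function $\Lambda\alpha$. This function does not depend on the choice of $\Phi_\alpha$. Hence $\Lambda$ is linear and $\Lambda1=1$. By time invariance, $\Lambda$ does not depend on $t$.

Taking $\Phi_1=\Phi_{\tilde\alpha}$ and $\Phi_2=\Phi_{\alpha\tilde\alpha}$ in (5) gives
$$\Lambda(\alpha\tilde\alpha)=(\Lambda\alpha)(\Lambda\tilde\alpha).$$
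Thus $\Lambda$ sends the indicators of points to $\{0,1\}$-valued functions with sum one. Consequently $\Lambda\alpha=\alpha\circ h$ for a map $h:\mathbb Z_q^m\to\mathbb Z_{q'}^{m'}$.

*Extension to trajectories.* Let $\Phi$ be an estimate of $\prod_{s=s_0}^t\alpha_s(x_i'[s])$ in the second explanation. Apply (5) with $\Phi_2=\Phi$ and with $\Phi_1$ an estimate of the product up to time $t-1$. By induction on the number of factors,
$$K_i\Phi=\prod_{s=s_0}^t\alpha_s\big(h(x_i[s])\big).$$
Now compute $\mathbb E[\Phi H]$ in both explanations, for an arbitrary bounded function $H$ of $u_{V\setminus\{i\}}$. This shows that
$$\big((h(x_i[s]))_{s\in\mathbb Z},\,u_{V\setminus\{i\}}\big)\ \text{ has the law of }\ \big(x_i',\,u_{V\setminus\{i\}}\big).\tag{6}$$

*The map $h$ renames symbols.* The state $x_i'[t]$ has full support, so $h$ is onto. Since $(q')^{m'}\ge q^m$, it is a bijection. Counting the possible pairs of consecutive states in (6) gives $q^{m+1}=(q')^{m'+1}$. Hence $q=q'$ and $m=m'$.

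By (6), the last coordinate of $h(x_i[t])$ equals the first coordinate of $h(x_i[t+m-1])$. These two windows share only the sample $y_i[t]$. By positivity, the common coordinate is $\sigma(y_i[t])$ for some map $\sigma$. Every other coordinate of $h(x_i[t])$ is the last coordinate at an earlier time. So $h$ applies $\sigma$ to each sample, and $\sigma$ is a permutation. The claim follows from (6). ∎

**Theorem 1.** *Suppose two regular networks, observed through causally invertible channels, produce the same law of $u$. Then they have the same alphabet size, order and generative graph. Their tables coincide after a permutation of the symbols at each node.*

*If $(q',m')=(q,m)$ is given, it suffices that one network is regular and the other is observable.*

*Proof.* Name the networks so that the first is regular, the second is observable, and $(q')^{m'}\ge q^m$. Apply Lemma 4(a) to a spanned pair of the first network, and call the repaired node $i_0$. After renaming symbols, we may replace channel $i_0$ by the identity in both explanations. The two output laws remain equal, and the second network remains observable.

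Now apply Lemma 4(b), with $k=i_0$, to each other node in turn, each time replacing its channel by the identity. At the end, $y$ and the renamed $y'$ have the same law. By positivity, this law determines the tables in (1), and hence the generative graph. ∎

**Remark 1.** The proof shows where the ideal state lies in the data. For a spanned pair $\{i,k\}$ of a regular network, a bounded $\Phi(u_i^{(t)})$ estimates a function of $x_i[t]$ exactly when
$$\mathbb E\big[\Phi-\Psi\mid u_{V\setminus\{i,k\}}^{(t)}\big]=0$$
for some bounded $\Psi(u_k)$. Equation (4) then determines how such estimates multiply. Both equations involve only the measured law.

The next theorem shows that the rank conditions generically follow from mild conditions on the graph.

**Theorem 2.** *Let $G$ be strongly connected, $q\ge2$ and $m\ge1$. A generic network in $\Theta(G,q,m)$ has generative graph $G$ and is observable. Moreover:*

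*(a) If $G$ contains a path on five nodes, a generic network is regular.*

*(b) If $G$ contains four node-disjoint paths on three nodes, a generic network is strongly regular.*

The proof is in Appendix B. Together, Theorems 1 and 2 give the following statement.

**Corollary 1.** *Consider all triples $(G,q,m)$ in which $G$ is strongly connected and contains a path on five nodes. One can remove a null set from each $\Theta(G,q,m)$ so that any two remaining networks that differ by more than a renaming of symbols have different output laws, whatever causally invertible channels are applied to each.*

The null sets are fixed before the channels are chosen. The conclusion therefore holds even for channels designed with full knowledge of the network.

**Example 1.** Consider a generic binary first-order network on the ring $1\to2\to3\to4\to5\to1$. Let node 1 lose 99% of its packets, and let the other nodes suffer any of the corruptions in Section III-B. The perturbed graph of [1] contains all twenty possible links, fifteen of them spurious. Among regular networks, the measured law determines the five true links and, up to renaming symbols, all transition probabilities. The type of corruption at each node need not be known.

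### C. Unknown Clock Offsets

Suppose the recorded streams are $w_i[t]=u_i[t-\tau_i]$, with unknown integers $\tau_i$. An effect may now be recorded before its cause.

**Theorem 3.** *Suppose two strongly regular networks, with causally invertible channels and offsets $\tau$ and $\tau'$, produce the same law of $w$. Then $\tau_i'-\tau_i$ does not depend on $i$, and the conclusions of Theorem 1 hold.*

*Proof.* Order the networks so that $(q')^{m'}\ge q^m$. Put $\delta_r=\tau_r'-\tau_r$. By stationarity, we may subtract a constant and assume $\min_r\delta_r=0$. Identify $u_r'[t]$ with $u_r[t+\delta_r]$.

Choose $i$ with $\delta_i=0$, and a pair $\{i,k\}$ spanned in the first network. The proof of Lemma 4(a) still applies. Indeed, $u_i'=u_i$, and $\Psi$ is still a bounded function of $u_k$. We first obtain (4) conditioned on $u_R'^{(t)}$. This history contains $u_R^{(t)}$, so (4) holds as written. Thus $(q',m')=(q,m)$, and we may take channel $i$ to be the identity in both explanations.

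Let $\mathcal L$ be the space of cylinder functions of $(u_i[s])_{s>t-m}$. For $g\in\mathcal L$, the expectation $\mathbb E'[g\mid y'^{(t)}]$ is a function of $x'[t]$. It therefore vanishes on a subspace $\mathcal L_0$ of codimension at most $q^{Nm}$. Applying Lemma 3 with $R=V$ in both explanations gives
$$\mathbb E\big[g\mid y_r^{(t+\delta_r)},\,r\in V\big]=0\qquad(g\in\mathcal L_0).$$
Suppose $\delta_j\ge1$ for some $j$. Then the linear map
$$Jg=\mathbb E\big[g\mid y^{(t)},y_j[t+1]\big]$$
vanishes on $\mathcal L_0$, so its rank is at most $q^{Nm}$.

On the other hand, take $g=\sum_a\mathbf 1\{y_i[t-m+1]=a\}\gamma_a$, with the $\gamma_a$ supplied by observability at time $t+1$. In this way $\mathbb E[g\mid y^{(t+1)}]$ can be any function of $(y_i[t-m+1],x[t+1])$. Write this function as $B(\omega,z,b)$, where $\omega$ is as in Section II-D, $z=y_{V\setminus\{j\}}[t+1]$ and $b=y_j[t+1]$. By (1),
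$$Jg=\sum_zM_{ij}^\omega\big(y_{V\setminus\{i\}}[t-m+1],z\big)\,B(\omega,z,b).$$
The matrices $M_{ij}^\omega$ are invertible, so $Jg$ can be any function of $(x[t],y_j[t+1])$. Hence $J$ has rank $q^{Nm+1}$, a contradiction. All $\delta_r$ therefore vanish, and Theorem 1 applies. ∎

## V. Estimation of the Network

To estimate from one trajectory, we restrict the channels and assume there are no clock offsets. The construction is a minimum-distance method over a union of compact sets, in the spirit of [14].

**Assumption 2.** The output alphabets are finite. The tuple of channels belongs to a known union of compact sets $\mathcal C_1\subset\mathcal C_2\subset\cdots$. Each member of $\mathcal C_\ell$ consists of causally invertible channels, given by tables for the law of $u_i[t]$ conditional on $y_i[t-\ell],\dots,y_i[t]$ and $u_i[t-\ell],\dots,u_i[t-1]$. Together with any network, these tables determine a unique stationary law of $(y,u)$.

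One such family consists of all the packet drops, bounded delays and rare faults of Section III-B, with unknown type, parameters and memory at each node.

Regularity is an open condition, since it asks that certain polynomial matrices have full row rank (see Appendix B for observability). Regard the regular networks as a disjoint union indexed by generative graph, alphabet size and order. Exhaust this space by compact sets $\mathcal R_1\subset\mathcal R_2\subset\cdots$, and put $\mathcal M_\ell=\mathcal R_\ell\times\mathcal C_\ell$.

Enumerate the finite output words as $v_1,v_2,\dots$, with $v_r$ of length at most $r$, and define
$$d(P,P')=\sum_r2^{-r}|P(v_r)-P'(v_r)|.$$
Given $T$ samples, let $n$ be the largest power of two not exceeding $T$. Let $\hat P_n(v)$ be the number of occurrences of $v$ in the first $n$ samples, divided by $n$. The estimator finds the least $\ell$ for which some model in $\mathcal M_\ell$ has an output law within $n^{-1/4}$ of $\hat P_n$, and returns any such model. If none exists, its output is arbitrary.

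**Theorem 4.** *Suppose the network is regular and Assumption 2 holds. Almost surely, the estimated graph, alphabet size and order are correct for all sufficiently large $T$, and the estimated tables converge to the true ones up to renaming symbols.*

The proof is in Appendix C.

## VI. Conclusion

For generic finite-alphabet networks on strongly connected graphs with a five-node path, independent causally invertible corruptions lose no information about the structure or the dynamics. The spurious links characterized in [1] can then be removed in principle, even when every stream is corrupt.

### Future Work

Our estimator is not computationally efficient, and we give no explicit sample-size bound. The theorems do not cover graphs that fail to be strongly connected, or competing networks that fail to be observable. They also exclude channels without a causal inverse, such as the two equally likely delays in the simulations of [1]. These cases are left open.

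## Appendix A: Proof for Proposition 1

By linearity, it suffices to estimate $f=\prod_{s\in I}\mathbf 1\{y[s]=a_s\}$, where $I$ is a set of $n$ times not exceeding $t$.

*Packet drops.* Choose $\psi_a$ with $\sum_bW(b\mid a')\psi_a(b)=\mathbf 1\{a=a'\}$, and put
$$\phi_a[s]=\beta^{-1}\big(\psi_a(u[s])-(1-\beta)\psi_a(u[s-1])\big).$$
Then $\mathbb E[\phi_a[s]\mid y,u^{(s-1)}]=\mathbf 1\{y[s]=a\}$. Conditioning successively from the latest time backwards shows that $\prod_{s\in I}\phi_{a_s}[s]$ estimates $f$.

*Temporal uncertainty.* Starting from $f$, repeatedly replace the latest input indicator in every term by the rule
$$\mathbf 1\{y[s]=a\}\ \longmapsto\ \frac1{\rho_0}\mathbf 1\{u[s]=a\}-\sum_{d\ge1}\frac{\rho_d}{\rho_0}\mathbf 1\{y[s-d]=a\}.$$
Two indicators of the same input sample merge into one or give zero. Every output already in a term has a time later than $s$, and the outputs are independent given $y$. Each round therefore preserves the conditional expectation given $y$.

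A term that still contains inputs has used the first summand fewer than $n$ times. Put $\lambda=(1-\rho_0)/\rho_0<1$. After $\ell\ge n$ rounds, the absolute coefficients of such terms sum to at most
$$\sum_{j<n}\binom\ell j\rho_0^{-j}\lambda^{\ell-j}.$$
This bound is summable in $\ell$. Hence the terms containing inputs tend to zero uniformly, and the other terms form an absolutely convergent series that estimates $f$.

Each term of the series has at most $n$ output indicators, at distinct times. If a packet-drop stage follows, replace these indicators by the bounded functions $\phi_a[s]$. The series still converges absolutely.

*Noisy filtering.* The stream $v=L^{-1}*u=y+L^{-1}*\zeta$ is a causal function of $u$. Given $y$, the law of $(v[s])_{s\in I}$ is the translate of a fixed law $\mu$ by $(y[s])_{s\in I}$.

Finitely many distinct translates of $\mu$ are linearly independent. Indeed, the characteristic function of $\mu$ is nonzero near the origin. A linear relation would therefore make $\sum_ac_ae^{\mathrm i\langle\xi,a\rangle}$ vanish near $\xi=0$, hence everywhere by analyticity, which forces every $c_a=0$. Linearly independent finite measures have bounded dual functions, and these give the required estimates.

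*Arbitrary rare faults.* Given $y[s-D],\dots,y[s-1]$, let $W_s(a,b)$ be the probability of output $b$ when $y[s]=a$. In the maximum row-sum norm, $\|W_s-\mathrm{Id}\|\le2\varepsilon$. Thus
$$\|W_s^{-1}-\mathrm{Id}\|\le\eta:=\frac{2\varepsilon}{1-2\varepsilon}.$$
For a function $F$ of $y^{(s)}$ and $u[s+1],\dots,u[t]$, define
$$A_sF=\sum_aW_s^{-1}(u[s],a)\,F|_{y[s]=a}.$$
This operator preserves conditional expectations given $y$ and fixes functions that do not involve $y$. It differs from the substitution of $u[s]$ for $y[s]$ by an operator of norm at most $\eta$.

Apply $A_t,A_{t-1},\dots$ to $f$. Once we pass $\min I$, the current function involves only the next $D$ inputs to be processed, so $D$ substitutions would remove all its inputs. Hence $D$ further steps turn any such function $B$ into a function of outputs alone, plus a remainder of the same kind with norm at most $\lambda\|B\|_\infty$, where
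$$\lambda=(1+\eta)^D-1=(1-2\varepsilon)^{-D}-1<1.$$
Iterating on the remainder gives a uniformly convergent series of output functions that estimates $f$. ∎

## Appendix B: Proof for Theorem 2

Generically each table depends on each permitted parent, so the generative graph is $G$. All matrices below have entries polynomial in the tables. To prove that such a matrix generically has full row rank, it suffices to find one *witness* in the closure of $\Theta(G,q,m)$ at which it does. Different conditions may use different witnesses.

We say that $v$ *copies* $a$ if $y_v[t]=y_a[t-m]+e_v[t]$ modulo $q$, where the noises are independent with law
$$\kappa_1(e)=\tfrac12\mathbf 1\{e=0\}+\tfrac1{2q}.$$
Copying a sum of two nodes is defined in the same way. Nodes not mentioned in a witness are i.i.d. uniform.

### Observability

Fix $k$. Let $O_n$ be the matrix whose row $\xi$ is the law of $(y_k[t-m+1],\dots,y_k[t+n])$ given $x[t]=\xi$. Definition 1 holds at $k$ exactly when some $O_n$ has full row rank. We prove that this is generic whenever every other node has a path to $k$, by induction on $N$. The case $N=1$ is immediate.

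For $N>1$, take a spanning tree directed towards $k$, a leaf $j\ne k$, and its successor $c$. Fix the rule $y_j[t]=y_j[t-m]$, and let the other tables be arbitrary and positive. Given $x_j[t]=\xi$, the other nodes, sampled every $m$ steps, form a Markov chain with a positive transition matrix. The frequency of $\{y_k[t+1+\ell m]=0\}$ over $\ell\ge0$ therefore converges almost surely to a number $\mu_\xi$. This number is a rational function of the tables and does not depend on the initial states of the other nodes.

Two properties are generic within this family.

1. *For some $n$ and each $\xi$, the rows of $O_n$ with $x_j=\xi$ are independent.* For a witness, let all other nodes ignore $x_j$, and use the induction hypothesis on $G$ with $j$ deleted.
2. *The numbers $\mu_\xi$ are distinct.* For a witness, let $p_c$ depend only on $x_j$, with distinct values $p_c(0\mid\xi)$. Let each later node on the tree path from $c$ to $k$ copy its predecessor. Then $\mu_\xi$ is an injective affine function of $p_c(0\mid\xi)$.

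Choose tables with both properties. Suppose $\nu$ is a left null vector of every $O_n$. Then $\sum_x\nu(x)P(\cdot\mid x[t]=x)$ is the zero measure on paths $(y_k[s])_{s>t-m}$. Restrict it to the event that the above frequency tends to $\mu_\xi$. By property 2, this retains exactly the terms with $x_j=\xi$. By property 1, their coefficients vanish. Hence $\nu=0$.

The left kernels of the $O_n$ decrease and are finite-dimensional, so one of them is zero. This is the required witness.

### Spanned sets

In a copying witness, write $v_s=X_v^s\in\mathbb Z_q^m$. Up to a positive constant, (2) is a product of factors $\kappa(v_s-a_{s-1})$, one for each $s$ and each node $v$ that copies $a$. When a sum is copied, both summands are subtracted. Here $\kappa=\kappa_1^{\otimes m}$ is positive, and the matrix $(\kappa(a-b))_{a,b}$ is invertible.

Consider a linear relation among the rows. Call some row variables *separated* if the relation still holds when they are fixed at arbitrary values and only the remaining row variables are summed over.

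Suppose a column variable $\eta$ occurs together with unseparated variables in just one factor, and that factor contains just one unseparated variable $\xi$. Then $\xi$ can also be separated. To see this, fix the separated variables and the other column variables, divide out the other factors containing $\eta$, and invert the remaining matrix in $(\xi,\eta)$. Once all row variables are separated, positivity shows that the relation is trivial.

The table lists three witnesses. In each, the last column gives successive pairs $(\xi,\eta)$ that separate every row variable. Different letters denote different nodes.

| Case | Set and subgraph | Dynamics | $n$ | Order of separation |
|---|---|---|---|---|
| A | $\{i\}$ in $a\to i\to c$ | $i$ copies $a$; $c$ copies $i$ | 3 | $(i_0,c_1)$, $(i_1,c_2)$, $(i_2,a_1)$, $(i_3,a_2)$ |
| B | $\{i\}$ in $i\rightleftarrows c\leftarrow a$ | $i$ copies $c$; $c$ copies $i+a$ | 3 | $(i_1,a_1)$, $(i_2,a_2)$, $(i_0,c_1)$, $(i_3,c_2)$ |
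| C | $\{i,k\}$ in $a\to i\to b\to k\to c$ | each node after $a$ copies its predecessor | 5 | $(i_s,a_{s-1})$ for $2\le s\le5$; $(k_s,c_{s+1})$ for $0\le s\le3$; $(i_0,b_1)$, $(i_1,b_2)$, $(k_4,b_3)$, $(k_5,b_4)$ |

In a strongly connected graph with at least three nodes, every node $i$ falls under case A or case B. Indeed, if A fails, then a single node $c$ is both the only parent and the only child of $i$. Some other node must be a parent of $c$, since otherwise no edge enters $\{i,c\}$. So all single nodes are generically spanned. Case C now proves part (a).

For part (b), fix $i$ and its three-node witness. One of the four disjoint paths avoids these three nodes. Let $k$ be its middle node, and use case A on that path. The two witnesses involve disjoint variables, so together they show that $\{i,k\}$ is generically spanned.

### The matrices $M_{ij}^\omega$

Take a path $j=v_0\to\dots\to v_r=i$. Set $y_{v_s}[t]=y_{v_{s-1}}[t-m]$ for $1\le s\le r$, and $y_v[t]=y_v[t-m]$ for nodes off the path. Then $y_{V\setminus\{j\}}[t+1]$ is a rearrangement of $y_{V\setminus\{i\}}[t-m+1]$. Every $M_{ij}^\omega$ is therefore a permutation matrix. This completes part (b). ∎

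## Appendix C: Proof for Theorem 4

Let $P$ be the true output law. A sufficiently long window of $(y,u)$ is a finite Markov chain with a unique stationary law.

The centered indicator of an occurrence of $v_r$ is a sum of at most $r$ bounded martingale differences and a bounded centered function of the preceding chain state. By the Poisson equation for this chain, the last function is a martingale difference plus a telescoping term, with bounds independent of $r$. Summing over time, and accounting for the at most $r$ incomplete windows, gives
$$\mathbb E|\hat P_n(v_r)-P(v_r)|\le Cr/\sqrt n.$$
Hence $\mathbb E\,d(\hat P_n,P)=O(n^{-1/2})$. By Markov's inequality and the Borel–Cantelli lemma along powers of two, almost surely $d(\hat P_n,P)\le n^{-1/4}$ for all large $n$.

Let $\mathcal M_{\ell_0}$ contain the true model. For large $n$, the estimate then lies in this compact set, and its output law is within $2n^{-1/4}$ of $P$.

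The output law is continuous on $\mathcal M_{\ell_0}$, because a limit of stationary laws is stationary for the limiting chain, whose stationary law is unique. Every limit point of the estimates is therefore a regular network with causally invertible channels and output law $P$. By Theorem 1, its network is the true one up to renaming symbols. The graph, alphabet size and order are locally constant on $\mathcal R_{\ell_0}$, so they are eventually correct, and the tables converge as claimed. ∎
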